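\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Stable Throughput of an Energy Harvesting Source--Relay Pair for Arbitrary Transmission Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a source and a half-duplex relay that reach a destination by slotted random access. Both nodes have unlimited batteries, and packets and energy arrive in independent Bernoulli streams with rates in $(0,1)$. The stability region of this network was known exactly only after taking the union over all transmission probabilities. For given probabilities there was a gap between an inner and an outer bound. Under mild nondegeneracy conditions on the channel, we determine the region, up to its boundary, for every pair of positive transmission probabilities. It coincides with the outer bound. Inside it, the queue lengths converge in distribution and have a uniformly bounded exponential moment. The result extends to multipacket reception and to nodes that lower their transmission probability when their battery is low. The transmission probability and the harvesting rate of a node enter the region only through their minimum. An example shows that this last property fails for three nodes.
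\end{abstract}

\section{Introduction}\label{sec:intro}

A wireless node that harvests its energy can operate for a long time without maintenance, but it can transmit only when it has both a packet and some charge. Energy collected during a quiet period may be spent in a burst later. When several such nodes share a channel, these bursts interfere, and it is not clear which traffic rates can be carried with stable queues.

For two ALOHA nodes with unlimited energy the answer is classical, both for the collision channel \cite{TM,RE} and for multipacket reception \cite{NMT}. Jeon and Ephremides \cite{JE} studied two nodes with Bernoulli energy harvesting. Related work treats a single rechargeable node \cite{PJET}, inner bounds under radio-frequency harvesting \cite{IEE}, and harvesting that adapts to the backlog \cite{FKT}.

In network-level cooperation, a relay stores and forwards the packets that it overhears and that the destination misses \cite{SLE}. Pappas, Kountouris, Jeon, Ephremides and Traganitis \cite{PKJET} combined this with random access and energy harvesting on a collision channel with erasures. Their main theorem gives the \emph{closure} of the stability region, that is, its union over all transmission probabilities. They left multipacket reception for future work.

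For given transmission probabilities, both \cite{JE} and \cite{PKJET} obtain only an inner and an outer bound. To our knowledge this gap has remained open. The obstacle, noted in both papers, is that the dominant-system technique of \cite{RE} breaks down. A node that sends dummy packets drains its battery, and may later interfere less than the real node would. Moreover, the batteries can grow without bound while the queues are stable, so positive recurrence of the whole system is not the right criterion.

In this paper we close the gap. For the Bernoulli model of Section~\ref{sec:model}, we show that the outer bound of \cite{PKJET} is the stability region, up to its boundary, for each pair of transmission probabilities. The model allows multipacket reception and battery-dependent access, so it also covers the infinite-battery network of \cite{JE}. The closure follows as a consequence. We also compute the energy lost to simultaneous transmissions when both nodes are aggressive, and use this to show that the two-node result has no direct analogue for three nodes.

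In place of dominance we use Lyapunov functions that contain the battery levels. Their drift is averaged over stationary laws in which some queues or batteries are infinite. This kind of averaging comes from the induced chains of Malyshev and Menshikov (see \cite{FMM}) and from average Lyapunov functions in population dynamics \cite{Ben}. We also use the discrete-time Burke theorem \cite{HB}. Our converse follows the saturation argument of \cite{RE,JE,PKJET}, and the main new step is sufficiency.

Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:analysis} derives the sufficient and the necessary conditions. Section~\ref{sec:proof} proves the main theorem, Section~\ref{sec:three} treats the three-node example, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

Time is slotted. The source $S$ and the relay $R$ each have an unlimited packet queue $Q_i$ and an unlimited battery $B_i$. Throughout, $i$ denotes one of the two nodes and $j$ the other. At the end of each slot, node $i$ receives a packet with probability $\lambda_i\in(0,1)$ and an energy unit with probability $\delta_i\in(0,1)$. These events are all independent.

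A node with a nonempty queue and $k$ energy units transmits with probability $q_i(k)$, using its own independent coin. A transmission costs one unit. We assume that, for some $k_0\geq1$ and $q_i\in(0,1]$,
\begin{equation}\label{eq:rule}
q_i(0)=0,\qquad 0<q_i(k)\le q_i\quad(k\geq1),\qquad q_i(k)=q_i\quad(k\geq k_0).
\end{equation}
The \emph{constant rules} of \cite{JE,PKJET} are the case $k_0=1$. We write $T_i(t)$ for the indicator that node $i$ transmits in slot $t$.

The channel is memoryless, and acknowledgments are immediate and error-free.
\begin{itemize}
\item If $S$ transmits alone, its packet leaves $Q_S$ with probability $\alpha$. This includes the probability $\beta\le\alpha$ that the packet is handed over to $Q_R$.
\item If $R$ transmits alone, its packet is delivered with probability $\gamma$.
\item If both transmit, $R$ cannot listen. The packets of $S$ and $R$ are delivered with probabilities $\alpha'$ and $\gamma'$, with an arbitrary joint law.
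\end{itemize}
We assume
\begin{equation}\label{eq:channel}
0\le\alpha'<\alpha\le1,\qquad 0\le\gamma'<\gamma\le1,\qquad 0\le\beta<1.
\end{equation}
In terms of the link success probabilities, the channel of \cite{PKJET} is
\[
\beta=(1-p_{SD})p_{SR},\qquad \alpha=p_{SD}+\beta,\qquad \gamma=p_{RD},\qquad \alpha'=\gamma'=0 .
\]
The channel of \cite{JE} is the case $\beta=0$.

The process $Z(t)=(Q_S,Q_R,B_S,B_R)(t)$ is a Markov chain on $\mathbb N^4$, where $\mathbb N=\{0,1,\dots\}$. Its initial state is fixed but arbitrary. As in \cite{PKJET}, the network is \emph{stable} if each queue length converges in distribution to a proper law. The stability region $\mathcal L(q,\delta)$ is the set of $(\lambda_S,\lambda_R)\in(0,1)^2$ for which the network is stable under the given rules. The closure $\mathcal L(\delta)$ is the union of these regions over all rules satisfying \eqref{eq:rule}.

\section{Main Results}\label{sec:main}

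The assumptions of Section~\ref{sec:model} are in force in all two-node statements. Define the loads and the interference coefficients
\[
x=\frac{\lambda_S}{\alpha},\qquad y=\frac{\lambda_R+\beta x}{\gamma},\qquad
a=1-\frac{\alpha'}{\alpha},\qquad b=1-\frac{\gamma'+\beta\alpha'/\alpha}{\gamma}.
\]
Then $0<a\le1$ and $b\le1$, and the collision channel has $a=b=1$. Put $u_i=\min(q_i,\delta_i)$ and
\[
\psi_S(v)=(1-bv)(x-v)+avy,\qquad \psi_R(v)=(1-av)(y-v)+bvx .
\]
The region is determined by the sign of
\begin{equation}\label{eq:Psi}
\Psi=\begin{cases}
\max\{\psi_S(u_S),\psi_R(u_R)\}&\text{if } bu_S+au_R<1,\\
\min\{\psi_S(u_S),\psi_R(u_R)\}&\text{if } bu_S+au_R\geq1.
\end{cases}
\end{equation}
Each $\psi_i(u_i)$ is affine and strictly increasing in $\lambda_S$ and $\lambda_R$. Thus $\{\Psi<0\}$ is an intersection or a union of two half-planes, and $\{\Psi=0\}$ is its boundary in $(0,1)^2$.

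We begin with the sufficient condition.

\begin{proposition}\label{prop:suff}
If $\Psi<0$, there is $\eta>0$ such that $\sup_t\E\, e^{\eta(Q_S(t)+Q_R(t))}<\infty$ for every initial state.
\end{proposition}
\begin{proof} See Section~\ref{sec:suff}. \end{proof}

The necessary condition matches it.

\begin{proposition}\label{prop:nec}
If $\Psi>0$, there is a node $i$ such that, from every initial state, $\liminf_t Q_i(t)/t>0$ with positive probability.
\end{proposition}
\begin{proof} See Section~\ref{sec:nec}. \end{proof}

The main theorem adds the existence of a limiting distribution and evaluates the closure. Let
\[
\chi(c)=(x+ac)(y+bc)-c .
\]

\begin{theorem}\label{thm}
Assume \eqref{eq:channel} and $0<\delta_S,\delta_R<1$.
\begin{enumerate}[(i)]
\item For every pair of rules satisfying \eqref{eq:rule}, as subsets of $(0,1)^2$,
\[
\{\Psi<0\}\subseteq\mathcal L(q,\delta)\subseteq\{\Psi\le0\}.
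\]
If $\Psi<0$, then $(Q_S(t),Q_R(t))$ converges in distribution to a proper law that does not depend on the initial state.
\item We have $\mathcal C\subseteq\mathcal L(\delta)\subseteq\overline{\mathcal C}$, and constant rules achieve all of $\mathcal C$. Here, if $b>0$,
\[
\mathcal C=\left\{\sqrt{bx}+\sqrt{ay}<1,\quad x+ac_-<\delta_S,\quad y+bc_-<\delta_R\right\},
\]
where $c_-$ is the smaller root of $\chi$. If $b\le0$, then $\mathcal C=\{\psi_S(\delta_S)<0,\ \psi_R(\delta_R)<0\}$.
\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{sec:proof}. \end{proof}

\emph{Remark 1:} For $a=b=1$, the set $\{\Psi<0\}$ is the outer bound $\mathcal R_1\cup\mathcal R_2$ of \cite{PKJET}, as we check after Lemma~\ref{lem:sign}. The inner bound there is $\{x<u_S(1-u_R),\ y<u_R(1-u_S)\}$. When $\beta=0$ and $u_S=u_R=u$, it covers only a fraction $1-u$ of the area of the true region.

\emph{Remark 2:} For $a=b=1$, part (ii) gives the lines $\psi_i(\delta_i)=0$ and the curve $\sqrt x+\sqrt y=1$ that bound the closure in \cite[Theorem III.1]{PKJET}. Part (i) also shows that holding back at low battery levels does not change the region, except possibly on its boundary.

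Although $q_i$ enters the region only through $u_i$, it can have a large effect on how energy is used.

\begin{proposition}\label{prop:waste}
Suppose $\Psi<0$, $\psi_S(q_S)\geq0$ and $\psi_R(q_R)\geq0$. Then $b>0$, and the fraction of slots in which both nodes transmit converges almost surely to
\[
\min\left\{\frac{\delta_S-x}{a},\frac{\delta_R-y}{b}\right\}.
\]
\end{proposition}
\begin{proof} See Section~\ref{sec:suff}. \end{proof}

The last two hypotheses always hold on the collision channel with $q_S=q_R=1$. The collision rate then tends to $\min(\delta_S,\delta_R)$, not to zero, as the traffic vanishes. The two nodes remain stable, but a third node would suffer.

\begin{proposition}\label{prop:three}
Let three nodes share a collision channel without erasures or relaying. Let each have harvesting rate $1/4$ and the same constant transmission probability $q$, and let the arrival rates be $1/100$, $1/100$ and $1/5$. The network is stable for $q=1/4$ and unstable for $q=1$, although $\min(q,1/4)$ is the same in both cases.
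\end{proposition}
\begin{proof} See Section~\ref{sec:three}. \end{proof}

\section{Analysis}\label{sec:analysis}

We write $Q=(Q_S,Q_R)$ and $T=(T_S,T_R)$, and $\Delta$ denotes a one-slot increment. The letters $C$, $K$ and $\varepsilon$ denote positive constants that may change from one argument to the next. Inequalities between vectors are componentwise.

Given the past and $T$, the mean of $\Delta Q$ is $g(T)$, where for $r\in[0,1]^2$
\begin{align*}
g_S(r)&=\lambda_S-\alpha r_S(1-r_R)-\alpha'r_Sr_R,\\
g_R(r)&=\lambda_R+\beta r_S(1-r_R)-\gamma r_R(1-r_S)-\gamma'r_Sr_R .
\end{align*}
The function $g_i$ is affine and nonincreasing in $r_i$, and positive at $r_i=0$. It is nondecreasing in $r_j$, strictly so if $r_i>0$. Consequently
\begin{equation}\label{eq:comp}
g_i(r)=g_i(r')=0\ \text{ and }\ r_j\geq r_j'\quad\Longrightarrow\quad r_i\geq r_i',
\end{equation}
with strict inequality if $r_j>r_j'$.

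Define the workloads $W_S(Q)=Q_S/\alpha$ and $W_R(Q)=(Q_R+\beta Q_S/\alpha)/\gamma$. Substitution gives
\begin{equation}\label{eq:W}
W_S(g(r))=x-r_S+ar_Sr_R,\qquad W_R(g(r))=y-r_R+br_Sr_R .
\end{equation}
For $v\in(0,1]$ define the linear forms
\[
L_{S,v}=(1-bv)W_S+avW_R,\qquad L_{R,v}=bvW_S+(1-av)W_R .
\]
By \eqref{eq:W},
\begin{equation}\label{eq:L}
\begin{aligned}
L_{S,v}(g(r))&=\psi_S(v)+(v-r_S)(1-bv-ar_R),\\
L_{R,v}(g(r))&=\psi_R(v)+(v-r_R)(1-av-br_S).
\end{aligned}
\end{equation}
The coefficient of $Q_j$ in $L_{i,v}$ is positive: it equals $av/\gamma$ for $i=S$ and $[v(\gamma-\gamma')+\beta(1-v)]/(\alpha\gamma)$ for $i=R$. The coefficient of $Q_i$ is nonnegative, and it is positive if $v<1$. It is also positive if $\psi_i(v)\le0$, as one sees from \eqref{eq:L} at $r_i=v$, $r_j=0$, where $g_j>0$.

\begin{lemma}\label{lem:sign}
\begin{enumerate}[(a)]
\item $\Psi<0$ if and only if $\psi_i(u_i)<0$ and $g_j(u)<0$ for some $i$.
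\item If $\Psi>0$, then $\psi_i(u_i)>0$ and $g_i(u)>0$ for some $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Abbreviate $\psi_i=\psi_i(u_i)$ and $g_i=g_i(u)$. By \eqref{eq:L}, $\psi_i=N_{ii}g_i+N_{ij}g_j$, where the matrix $N$ has positive entries and $\det N=(1-bu_S-au_R)/(\alpha\gamma)$. Hence
\begin{equation}\label{eq:det}
N_{ii}\psi_j=N_{ji}\psi_i+(\det N)g_j .
\end{equation}

Let $\det N>0$. If both $\psi$'s are negative, so is some component of $g$. Conversely, $\psi_i<0$ and $g_j<0$ give $\psi_j<0$ by \eqref{eq:det}. This proves (a). For (b), take $i$ with $\psi_i>0$. If $g_i\le0$, then $g_j>0$, and \eqref{eq:det} gives $\psi_j>0$.

Let $\det N\le0$. The ``if'' part of (a) is immediate. For the other direction, take $i$ with $\psi_i<0$. If $g_j\geq0$, then $g_i<0$, and \eqref{eq:det} gives $\psi_j<0$. In (b), both $\psi$'s are positive, hence so is some component of $g$.
\end{proof}

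For $a=b=1$, the same proof gives (a) with $W_j(g(u))$ in place of $g_j(u)$. The two resulting sets are exactly $\mathcal R_1$ and $\mathcal R_2$ of \cite{PKJET}.

\subsection{Stationary Regimes and a Drift Criterion}\label{sec:regimes}

We extend the chain to the compact countable space $\bar E=(\mathbb N\cup\{\infty\})^4$. An infinite coordinate stays infinite, an infinite queue counts as nonempty, and $q_i(\infty)=q_i$. Each coordinate $X$ still has a \emph{nominal increment} $\xi_X(t)\in[-2,2]$, equal to its input minus its output in slot $t$. The law of the transmissions and of the nominal increments is a locally constant function of the state. The transition kernel $\mathsf P$ therefore preserves continuous functions.

A \emph{regime} is the stationary law $\nu$ of a positive recurrent class of this chain. Every stationary law on $\bar E$ is a countable mixture of regimes. Within a regime, each coordinate is either always finite or always infinite. For a given regime we write
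\[
r_i=\E_\nu T_i,\qquad c=\E_\nu T_ST_R,\qquad d(X)=\E_\nu\xi_X .
\]
In particular, $d(B_i)=\delta_i-r_i$. A real function on the class with bounded increments has mean increment zero, by the ergodic theorem and recurrence. Thus $d(X)=0$ for every finite coordinate.

\begin{lemma}\label{lem:regime}
The following hold in every regime.
\begin{enumerate}[(a)]
\item $r_i\le q_i$. If $B_i$ is finite, then $r_i=\delta_i=u_i$. If $Q_i=B_i=\infty$, then $r_i=q_i$.
\item If both queues are finite, then $r=(x+ac,y+bc)$.
\item If some queue is infinite, then $(d(Q_S),d(Q_R))=g(r)$. Only finitely many vectors $r$ occur in such regimes.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:rule} and $d(B_i)=\delta_i-r_i$. Part (b) follows from \eqref{eq:W} evaluated at $T$.

For (c), let $Q_i=\infty$. Since $g$ is affine in each variable, it suffices to show $c=r_Sr_R$. This is clear if $B_i=\infty$. Otherwise $B_i$ is an autonomous birth--death chain, and its marginal $\pi$ under $\nu$ satisfies detailed balance:
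\[
\pi(k)(1-q_i(k))\,\delta_i=\pi(k+1)q_i(k+1)(1-\delta_i).
\]
This says that, if $B_i(t)\sim\pi$, then $T_i(t)$ is Bernoulli$(\delta_i)$ and independent of $B_i(t)-T_i(t)$.

Take a state $z$ of the class, and start the chain from $z$ with $B_i$ resampled from $\pi$. By induction, $B_i(t)\sim\pi$ is independent of $T_i(0),\dots,T_i(t-1)$, and the $T_i(t)$ are i.i.d. This is Burke's argument \cite{HB}. Now $T_j(t)$ is a function of the earlier transmissions of node $i$ and of randomness independent of that node's coins and harvests. Hence the variables $(T_i(t)-\delta_i)T_j(t)$ are bounded martingale differences, and their time average tends to zero almost surely. The same holds when we start from $z$, because $z$ has positive initial probability. The ergodic theorem gives $c=\delta_ir_j=r_ir_j$.

Finally, $r_i\in\{u_i,q_i\}$. Either $r_j\in\{u_j,q_j\}$ as well, or $Q_j$ is finite and $r_j$ is the unique solution of $g_j(r)=0$.
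\end{proof}

For a nonempty set $\Gamma$ of coordinates, let $M_\Gamma$ be their minimum. We use Lyapunov functions $V=\sum_\Gamma w_\Gamma M_\Gamma$, where the sum runs over some of these sets and $w_\Gamma>0$. For a regime $\nu$, put
\[
\dot V(\nu)=\sum_{\Gamma:\ M_\Gamma=\infty\text{ under }\nu}w_\Gamma\max_{X\in\Gamma}d(X).
\]

\begin{lemma}\label{lem:drift}
Suppose $\dot V(\nu)\le-\varepsilon$ for every regime in which $V=\infty$. Then there are $n\geq1$, $\eta>0$, $\rho<1$ and $C$ such that
\begin{equation}\label{eq:geom}
\E_ze^{\eta V(Z(n))}\le\rho e^{\eta V(z)}+C\qquad\text{whenever } V(z)<\infty .
\end{equation}
In particular, $\sup_t\E_ze^{\eta V(Z(t))}<\infty$ for these $z\in\bar E$.
\end{lemma}
\begin{proof}
We claim that, for some $n$,
\begin{equation}\label{eq:nstep}
\E_z[V(Z(n))-V(z)]\le-\varepsilon n/2\qquad\text{whenever } n^2\le V(z)<\infty .
\end{equation}
Since $V$ has bounded increments, \eqref{eq:geom} then follows for small $\eta$ from $e^s\le1+s+s^2$ for $|s|\le1$, as in \cite{Haj}.

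If the claim fails, choose a violating state $z_n$ for each $n$. Along a subsequence, $\mu_n=n^{-1}\sum_{t<n}\mathsf P^t(z_n,\cdot)$ converges weakly to a stationary law $\mu$. As $V(z_n)\geq n^2$, this law is carried by $\{V=\infty\}$. Write it as a mixture $\mu=\sum_\nu p_\nu\nu$ of regimes.

Fix a set $\Gamma$ occurring in $V$ and an integer $m\geq1$. The functions $F_X(z)=m^{-1}\E_z\sum_{t<m}\xi_X(t)$ are continuous. Define
\[
f_m(z)=\begin{cases}
m^{-1}\E_z[M_\Gamma(Z(m))-M_\Gamma(z)]&\text{if }M_\Gamma(z)<\infty,\\
\max_{X\in\Gamma}F_X(z)&\text{if }M_\Gamma(z)=\infty .
\end{cases}
\]
This function is bounded by $2$ in absolute value and is continuous on the open set $\{M_\Gamma<\infty\}$. By following a coordinate that attains the minimum at time $0$, we see that $f_m\le\max_{X\in\Gamma}F_X$ everywhere. Hence $f_m$ is upper semicontinuous. Telescoping gives
\[
n^{-1}\E_{z_n}[M_\Gamma(Z(n))-M_\Gamma(z_n)]=\mu_n(f_m)+O(m/n).
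\]
The upper limit of the left side along the subsequence is therefore at most $\sum_\nu p_\nu\nu(f_m)$.

If $M_\Gamma$ is finite under $\nu$, then $\nu(f_m)=0$. Otherwise $\nu(f_m)\to\max_{X\in\Gamma}d(X)$ as $m\to\infty$, by the ergodic theorem. Letting $m\to\infty$ and summing over $\Gamma$ with the weights $w_\Gamma$, we obtain $-\varepsilon/2\le\sum_\nu p_\nu\dot V(\nu)\le-\varepsilon$, a contradiction.
\end{proof}

\subsection{Sufficient Conditions}\label{sec:suff}

Assume $\Psi<0$. The proof splits into two cases. In the first, the queues would be stable even with unlimited energy. In the second they would not, and it is the exhaustion of a battery that stabilizes them.

\begin{lemma}\label{lem:cases}
There is a point $l$ with $0<l<u$ and $g(l)=0$. If $b>0$, then $\chi$ has roots $0<c_-<c_+$ and $l=(x+ac_-,y+bc_-)$. In that case the point $h=(x+ac_+,y+bc_+)$ also satisfies $g(h)=0$, and $\psi_i$ is negative exactly on $(l_i,h_i)$. Exactly one of the following holds.
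\begin{enumerate}[(A)]
\item $\psi_i(q_i)<0$ for some $i$, and one can take $i=S$ if $b\le0$.
\item $b>0$, $(q_S,q_R)\geq h$, and the set $J=\{i:u_i<h_i\}$ is nonempty.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $i$ from Lemma~\ref{lem:sign}(a). Since $\psi_i(0)>0$, the function $\psi_i$ has a least positive zero $l_i<u_i$. By monotonicity, $g_j<0$ at $r_i=l_i$, $r_j=u_j$. So there is $l_j\in(0,u_j)$ with $g_j(l)=0$. By \eqref{eq:L}, $L_{i,l_i}(g(l))=0$, and thus $g_i(l)=0$ too.

If $b\le0$, then $\psi_S$ is concave and $\psi_S(0)>0=\psi_S(l_S)$. Hence $\psi_S(q_S)<0$.

Let $b>0$. Direct substitution shows
\begin{equation}\label{eq:chi}
\psi_S(x+ac)=a\chi(c),\qquad \psi_R(y+bc)=b\chi(c).
\end{equation}
The convex quadratic $\chi$ therefore takes a negative value and has two distinct roots. By \eqref{eq:W}, the zeros of $g$ are the points $(x+ac,y+bc)$ with $\chi(c)=0$. The point $l$ corresponds to $c=l_Sl_R>0$. This is the smaller root, since $\psi_i(u_i)<0$ and $u_i>l_i$. Also $u_i<h_i$. If $q_S<h_S$ or $q_R<h_R$, we are in case (A). Otherwise we are in case (B).
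\end{proof}

\begin{lemma}\label{lem:free}
In case (B), no regime has both queues finite and both batteries infinite.
\end{lemma}
\begin{proof}
With infinite batteries, $Q$ is a random walk in the quadrant in which a backlogged node $i$ transmits with probability $q_i$. Write $q=(q_S,q_R)$. We must include the critical values $q_i=h_i$, so we use a quadratic test function and a passage-time bound in the manner of \cite{FMM,AIM}.

\emph{Step 1.} We construct a function $G$ with $\E\Delta G\geq0$ outside a finite set. It will differ by a bounded amount from a quadratic form with positive coefficients.

Rescale $L_{i,q_i}$ to the form $Y_i=A_iQ_i+Q_j$. By \eqref{eq:L}, on $\{Q_i>0\}$ the drift of $Y_i$ is a constant $e_i\geq0$, and $e_i=0$ exactly when $q_i=h_i$. If $e_i=0$, then $A_i>0$. If $e_i>0$, increase $A_i$ slightly and halve $e_i$, so that $A_i>0$ and the drift is still at least $e_i$. The form $F=A_SQ_S^2+2Q_SQ_R+A_RQ_R^2$ has gradient $2(Y_S,Y_R)$. Hence
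\begin{equation}\label{eq:F}
\E\Delta F\geq2e_SQ_S+2e_RQ_R+\E F(\Delta Q),
\end{equation}
and the last term is bounded. If $e_S,e_R>0$, take $G=F$.

Suppose $e_i=0<e_j$. Then $F$ has nonnegative drift on $\{Q_j>n_0\}$ for some $n_0$. On $\{Q_i>0\}$, the drift of $Y_i^2$ is the variance of $\Delta Y_i$, which is at least $\lambda_j(1-\lambda_j)$. Also $g_j(q)<0$, because $q_i=h_i$ and $q_j>h_j$. So, for small $\theta>0$, the drift of $e^{\theta Q_j}$ is nonpositive when both queues are nonempty, and it is at most $e^{2\theta}-1$ when $Q_j=0$. For small $\theta$, the function
\[
F_1=Y_i^2/A_i-e^{\theta Q_j}
\]
therefore has nonnegative drift on $\{Q_i>0\}$. The difference $F-F_1$ depends only on $Q_j$ and tends to infinity with it. Choose $K\geq\max_{Q_j\le n_0}(F-F_1)$ and put $G=\max(F_1,F-K)$. Where $F-K>F_1$, we have $Q_j>n_0$. Elsewhere $Q_j$ is bounded, so $Q_i>0$ outside a finite set. Thus, outside a finite set, a branch attaining the maximum has nonnegative drift, and so does $G$. Moreover, $G-F$ is bounded.

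Suppose $e_S=e_R=0$, so that $q=h$ and $g(q)=0$. Consider a state with both queues nonempty. Let $I_S$ and $I_R$ indicate departures from the two queues, and let $I_{SR}\le I_S$ indicate a handover. Then
\[
\E I_S=\lambda_S,\qquad \E(I_R-I_{SR})=\lambda_R,\qquad \E I_{SR}=\beta q_S(1-q_R)\le\beta\lambda_S/\alpha .
\]
It follows that
\[
\operatorname{Var}\Delta Q_S=2\lambda_S(1-\lambda_S),\qquad
\operatorname{Cov}(\Delta Q_S,\Delta Q_R)\geq-\lambda_S(\lambda_R+\beta/\alpha).
\]
The zero drift of $Y_S$ on $\{Q_S>0,Q_R=0\}$ reads $A_S(\alpha q_S-\lambda_S)=\lambda_R+\beta q_S$. Since $\alpha q_S\le1$, this gives $A_S(1-\lambda_S)\geq\lambda_R+\beta/\alpha$. Hence, when both queues are nonempty,
\[
\E F(\Delta Q)\geq A_R\operatorname{Var}\Delta Q_R>0 .
\]
Take $G=F+\theta Q_SQ_R$. As $g(q)=0$, its drift off the axes is a constant, which is positive for small $\theta>0$. On the axis $Q_j=0$ its drift is at least $\theta\lambda_jQ_i-C$. This completes Step 1.

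\emph{Step 2.} Suppose the walk has a positive recurrent class. The class is infinite, because $Q_S$ increases when packets arrive at both nodes, both transmit, and $S$ fails. Choose $K>0$ so large that $\{G\le K\}$ meets the class and that, on $\{G>K\}$,
\[
\E\Delta G\geq0,\qquad (\Delta G)^2\le CG .
\]
Start in the class at a state with $G\geq K+1$. The hitting time $\tau$ of $\{G\le K\}$ then has finite mean. Let $\sigma$ be the hitting time of $\{G\geq n\}$. For large $n$ we have $G\le2n$ up to time $\sigma$, and optional stopping gives $\Pr(\sigma<\tau)\geq1/(2n)$.

Now put $\varphi(v)=((n-v)^+)^2$. We have $\varphi'\le0$ and $\varphi(v+s)\le\varphi(v)+\varphi'(v)s+s^2$. So the drift of $\varphi(G)$ is at most $2Cn$ on $\{K<G\le2n\}$, and for large $n$ it vanishes on $\{G>2n\}$. Therefore
\[
(n-K)^2\Pr(\tau\le\sigma+t\mid\sigma<\tau)\le2Cnt .
\]
With $t=\lfloor\varepsilon n\rfloor$ and $\varepsilon$ small, we get $\Pr(\tau>\varepsilon n)\geq1/(4n)$ for all large $n$. This contradicts $\E\tau<\infty$.
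\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
We exhibit a function $V$ that satisfies Lemma~\ref{lem:drift} and dominates a positive multiple of $Q_S+Q_R$. By Lemma~\ref{lem:regime}(c), $\dot V$ takes finitely many values on regimes with an infinite queue. For those regimes it is enough to show $\dot V<0$.

\emph{Case (A).} Take $V=L_{i,q_i}(Q)$, with $i$ as in Lemma~\ref{lem:cases}. Consider a regime with an infinite queue. A node whose queue is infinite transmits at a rate at least its $u$, hence above its $l$. If the other queue is finite, it has zero drift, and \eqref{eq:comp} applies with $r'=l$. In either case $r>l$. Also $r_i\le q_i$.

Now $\dot V=L_{i,q_i}(g(r))$ is affine in $r_i$ for fixed $r_j$. At $r_i=q_i$ it equals $\psi_i(q_i)<0$. At $r_i=l_i$ it vanishes for $r_j=l_j$, and by \eqref{eq:L} it is nonincreasing in $r_j$. (Here we use $b>0$ if $i=R$.) It is therefore nonpositive at $r_i=l_i$ and negative for $l_i<r_i\le q_i$.

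\emph{Case (B).} For $i\in J$ we have $l_i<u_i=\delta_i<h_i\le q_i$, and so $\psi_i(\delta_i)<0$. We first claim that in any regime
\begin{equation}\label{eq:drain}
B_i=\infty\ \text{ for all } i\in J\quad\Longrightarrow\quad d(B_i)\le\delta_i-h_i<0\ \text{ for all } i\in J .
\end{equation}
It suffices to show $r\geq h$ in such a regime. If $Q_i=\infty$, then $r_i=q_i\geq h_i$ when $i\in J$, and $r_i\geq u_i\geq h_i$ when $i\notin J$. If the other queue is finite, \eqref{eq:comp} with $r'=h$ gives $r_j\geq h_j$. If both queues are finite, Lemma~\ref{lem:free} shows that some battery $B_j$ is finite. Then $j\notin J$, so $r_j=u_j\geq h_j$. Lemma~\ref{lem:regime}(b) gives $c\geq c_+$, and hence $r\geq h$. This proves \eqref{eq:drain}.

If $J=\{i\}$, take $V=L_{i,\delta_i}(Q)+KB_i$. In a regime with $V=\infty$ and $B_i$ finite, some queue is infinite and $r_i=\delta_i$. Hence $\dot V=\psi_i(\delta_i)<0$. In regimes with $B_i=\infty$, \eqref{eq:drain} gives $\dot V\le-1$ for large $K$.

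If $J=\{S,R\}$, take
\[
V=L_{S,\delta_S}(Q)+K_1\min(Q_S,B_S)+K_2\min(B_S,B_R).
\]
The regimes with $V=\infty$ fall into four groups.
\begin{enumerate}
\item $B_S$ is finite. Then some queue is infinite, $r_S=\delta_S$, and $\dot V=\psi_S(\delta_S)<0$.
\item $B_S=\infty$, while $B_R$ and $Q_S$ are finite. Then $Q_R=\infty$, $r_R=\delta_R$ and $g_S(r)=0$. Since $L_{R,\delta_R}(g(r))=\psi_R(\delta_R)<0$, we get $g_R(r)<0$. Both minima are finite, so $\dot V<0$.
\item $B_S=Q_S=\infty$ and $B_R$ is finite. Then $r=(q_S,\delta_R)$. Thus $d(B_S)=\delta_S-q_S<0$ and
\[
d(Q_S)=g_S(q_S,\delta_R)<g_S(q_S,h_R)\le g_S(h)=0 .
\]
The last term of $V$ is finite, so $\dot V\le-1$ for large $K_1$, whatever $K_2$ is.
\item Both batteries are infinite. With $K_1$ fixed, \eqref{eq:drain} gives $\dot V\le-1$ for large $K_2$.
\end{enumerate}
Lemma~\ref{lem:drift} now applies in every case.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:waste}]
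The hypotheses exclude case (A). In case (B), the function $V$ above also dominates a positive multiple of $\min(B_S,B_R)$. By the Borel--Cantelli lemma, $Q(t)$ and $\min(B_S(t),B_R(t))$ are $o(t)$ almost surely. Let $\bar T_i$ and $\bar c$ be the averages of $T_i$ and $T_ST_R$ over the first $t$ slots. The strong law for martingales and \eqref{eq:W} give
\begin{equation}\label{eq:avg}
\bar T_S=x+a\bar c+o(1),\qquad \bar T_R=y+b\bar c+o(1),\qquad B_i(t)/t=\delta_i-\bar T_i+o(1).
\end{equation}
Hence $\min\{B_S(t)/a,B_R(t)/b\}/t=\min\{(\delta_S-x)/a,(\delta_R-y)/b\}-\bar c+o(1)$. The left side tends to zero.
\end{proof}

\subsection{Necessary Conditions}\label{sec:nec}

\begin{lemma}\label{lem:access}
From any state of $\bar E$ with finite queues and at least one finite battery, the chain can reach the state in which all the finite coordinates are zero.
\end{lemma}
\begin{proof}
Packet arrivals and transmissions without harvests empty every finite battery. After that, let no packets arrive. A node with an infinite battery, if there is one, can transmit alone and empty its queue. Every other packet can be sent alone by giving its node one energy unit at a time when the other node is unable to transmit. Each success lowers $2Q_S+Q_R$, so finitely many steps suffice.
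\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Take $i$ from Lemma~\ref{lem:sign}(b). Start the extended chain with $Q_i=\infty$ and the other three coordinates zero. By the strong law for martingales, applied to a countable dense set of continuous functions, almost surely every limit point of the empirical distribution of $Z$ is stationary. Along the corresponding subsequence, the time average of $\xi_{Q_i}$ converges to its mean under that limit point.

Every regime occurring in such a limit point has $r_i=u_i$. If $q_i\le\delta_i$, this is Lemma~\ref{lem:regime}(a). If $q_i>\delta_i$, then $B_i$ is a positive recurrent birth--death chain, so the limit point gives no mass to $\{B_i=\infty\}$, and the same lemma applies.

If $Q_j=\infty$ in such a regime, then $r_j\geq u_j$ and $d(Q_i)=g_i(r)\geq g_i(u)>0$. If $Q_j$ is finite, then $g_j(r)=0$, and $L_{i,u_i}(g(r))=\psi_i(u_i)>0$ again gives $d(Q_i)>0$. Only finitely many vectors $r$ occur. Thus, almost surely,
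\[
\liminf_{t\to\infty}\frac1t\sum_{s<t}\xi_{Q_i}(s)>0 .
\]

For large $n$, with positive probability all these partial sums exceed $-n$. On that event, the original chain started with $Q_i=n$ and the other coordinates zero, and driven by the same randomness, has the same increments. Its queue $Q_i$ then grows linearly. This starting state can be reached from every state, by Lemma~\ref{lem:access} followed by $n$ arrivals at node $i$.
\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

Proposition~\ref{prop:nec} gives $\mathcal L(q,\delta)\subseteq\{\Psi\le0\}$, and Proposition~\ref{prop:suff} gives tightness of the queues when $\Psi<0$. It remains to prove convergence in distribution and to compute the closure.

\subsection{The Limiting Distribution}\label{sec:limit}

Assume $\Psi<0$. We show that the laws of $Z(t)$ have a single limit point on $\bar E$.

\emph{Step 1: limit points are stationary.} The state does not change in a slot with no handover in which arrivals equal departures and harvests equal transmissions. From any state this has probability at least
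\[
\varepsilon=(1-\beta)\prod_i\min(\lambda_i,1-\lambda_i)\min(\delta_i,1-\delta_i)>0 .
\]
So $\mathsf P=\varepsilon I+(1-\varepsilon)\mathsf P'$ for some kernel $\mathsf P'$. The total variation distance between the laws of $Z(t)$ and $Z(t+1)$ is then at most that between $\mathrm{Bin}(t,1-\varepsilon)$ and $\mathrm{Bin}(t+1,1-\varepsilon)$, which tends to zero. Every limit point is therefore stationary. By tightness, it is a mixture of regimes with finite queues.

\emph{Step 2: there are at most three such regimes.} Define
\[
H=b\,(B_S-W_S(Q))-a\,(B_R-W_R(Q)).
\]
By \eqref{eq:W}, the mean of $\Delta H$ given the past and $T$ is the constant
\[
\kappa=b(\delta_S-x)-a(\delta_R-y).
\]
Suppose a regime had all four coordinates finite. Then $\kappa=0$, and $H$ would be a martingale with bounded increments. Optional stopping at hitting times would make $H$ constant on the class. But by Lemma~\ref{lem:access} the class contains $(0,0,0,0)$ and $(0,0,0,1)$, where $H$ differs by $a$. So there is no such regime.

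By Lemma~\ref{lem:access}, at most one regime has $B_i$ as its only infinite coordinate. We call it $\nu_i$ when it exists.

It remains to consider two infinite batteries. In case (B), Lemma~\ref{lem:free} excludes this. In case (A), we cannot have both $q_S=q_R=1$ and $\alpha'=\gamma'=0$, since then $\psi_S(1)=y>0$ and $\psi_R(1)=x>0$. So, whenever $Q\neq0$, two slots without arrivals can lower $2Q_S+Q_R$: both nodes harvest in the first, and a packet is transmitted successfully by the end of the second. The probability of this is bounded below uniformly in the state. By \eqref{eq:geom}, the return times to a large sublevel set of $L_{i,q_i}$ have uniformly exponential tails. Repeated trials from that set give:
\begin{equation}\label{eq:cycle}
\text{in case (A), return times to $\{Q=0\}$ have exponential tails, uniformly in the batteries.}
\end{equation}
In case (A) there is thus exactly one regime $\nu_*$ with finite queues and two infinite batteries. Let $d_i^*$ be the value of $d(B_i)$ under $\nu_*$.

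\emph{Step 3: in case (A), if $d_i^*\geq0$, then $\nu_j$ does not exist.} Suppose it does. Its class contains every state with $Q=0$, $B_j=\infty$ and $B_i$ finite. Observing $B_i$ at the visits to $\{Q=0\}$ gives an irreducible positive recurrent chain $\hat B$ on $\mathbb N$.

Let $\zeta$ be the total nominal increment of $B_i$ over one cycle from $Q=0$ back to $Q=0$ when both batteries are infinite. Then $\E\zeta\geq0$, $\zeta$ is not identically zero, and it has exponential tails by \eqref{eq:cycle}. A cycle started with $B_i=k$ can be coupled to agree with this one unless it lasts more than $k-k_0$ slots. Hence there is $\eta>0$ such that, for small $\theta\in(0,\min(\eta,1))$, the increasing function $\varphi(k)=k+e^{-\theta k}$ satisfies
\[
\E_k\varphi(\hat B_1)-\varphi(k)\geq\E\zeta+e^{-\theta k}\left(\E e^{-\theta\zeta}-1-o(1)\right)-Ce^{-\eta k}
\qquad(k\to\infty).
\]
The right side is positive for all $k$ above some $K$. This is clear if $\E\zeta>0$, and it follows from $\E e^{-\theta\zeta}>1$ if $\E\zeta=0$. Start $\hat B$ at $K+1$ and stop when it enters $[0,K]$. The stopping time has finite mean, and the conditional mean absolute increments of $\varphi(\hat B)$ are bounded. Optional stopping gives $\varphi(K+1)\le\varphi(K)$, a contradiction.

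\emph{Step 4: identifying the limit.} In case (A) with $d_S^*,d_R^*\geq0$, Step 3 leaves only $\nu_*$, which is therefore the limit.

In case (A) with $d_i^*<0\le d_j^*$, Step 3 excludes $\nu_i$. Let $V$ be the Lyapunov function of case (A). For small $\varepsilon$, the function $V+\varepsilon B_i$ satisfies Lemma~\ref{lem:drift}, because the only additional regime to check is $\nu_*$. Thus $B_i(t)$ is tight, and the limit is $\nu_j$.

There remain case (B), and case (A) with $d_S^*,d_R^*<0$. In both, $\min(B_S,B_R)$ has a uniformly bounded exponential moment. In case (B) this was shown above. In case (A), apply Lemma~\ref{lem:drift} to $V+\varepsilon\min(B_S,B_R)$. Every limit point is then a mixture of $\nu_S$ and $\nu_R$.

In both cases $b>0$. Indeed, in case (A) we have
\[
bd_S^*-ad_R^*=\kappa=b(\delta_S-l_S)-a(\delta_R-l_R),
\]
and for $b\le0$ the left side would be positive and the right side negative.

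The proof of Proposition~\ref{prop:waste}, including \eqref{eq:avg}, now applies. It shows that the frequencies of the four values of $T$ converge almost surely to constants. The conditional variance of $\Delta H$, given the past and $T$, depends only on $T$ and is at least $a^2\delta_R(1-\delta_R)$. So $H(t)-\kappa t$ is a martingale with bounded increments whose average conditional variance converges to a positive constant. By the martingale central limit theorem \cite[Corollary 3.1]{HH}, $(H(t)-\kappa t)/\sqrt t$ converges to a nondegenerate centered normal law. Thus $\Pr(H(t)>0)\to w$, where $w=0$, $1/2$ or $1$ according as $\kappa<0$, $\kappa=0$ or $\kappa>0$.

At states whose only infinite coordinate is $B_S$, the function $H$ extends continuously with the value $+\infty$. At states whose only infinite coordinate is $B_R$, it extends with the value $-\infty$. Every limit point therefore gives weight $w$ to $\nu_S$ and $1-w$ to $\nu_R$.

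In all cases the limit is unique, has finite queues, and does not depend on the initial state. This proves (i).

\subsection{The Closure}

Since $\Psi$ is strictly increasing in the arrival rates, $\{\Psi\le0\}$ lies in the topological closure of $\{\Psi<0\}$. Constant rules realize every $u$ with $0<u\le\delta$. By (i), it suffices to show that $\mathcal C$ is the union of the sets $\{\Psi<0\}$ over these $u$.

Let $b>0$. The polynomial $\chi(c)=abc^2-(1-bx-ay)c+xy$ has two distinct positive roots exactly when $\sqrt{bx}+\sqrt{ay}<1$. If $\Psi<0$ for some $u\le\delta$, Lemma~\ref{lem:cases} shows that the rates lie in $\mathcal C$. Conversely, for rates in $\mathcal C$, take $u=(x+ac,y+bc)$ with $c$ slightly above $c_-$. Then $u<\delta$, and both $\psi_i(u_i)$ are negative by \eqref{eq:chi}.

Let $b\le0$. Then the first line of \eqref{eq:Psi} always applies. The function $\psi_S$ is concave with $\psi_S(0)>0$, and $\psi_R(v)/(1-av)$ is decreasing on $[0,1)$. So $\psi_i(u_i)<0$ implies $\psi_i(\delta_i)<0$, and the union is the region for $u=\delta$. This proves (ii). \qed

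\section{Proof of Proposition~\ref{prop:three}}\label{sec:three}

Call the two lightly loaded nodes $S$ and $R$, and the third node $U$.

Let $q=1/4$. The definition of a regime and the proof of Lemma~\ref{lem:drift} apply unchanged to six coordinates. In a regime, a node with a finite battery would transmit at rate $1/4=q$, so it would always have a packet and energy. This is impossible, since it could then empty its battery. All batteries are therefore infinite in every regime.

Take $V=Q_U+2Q_S+2Q_R$. Arrivals add $0.24$ to $V$ per slot on average. With infinite batteries, departures remove at least $2\cdot\frac14\cdot(\frac34)^2>\frac14$ on average if $S$ or $R$ is backlogged, and $\frac14$ if only $U$ is. Lemma~\ref{lem:drift} shows that the queues are tight. With infinite batteries the queues can be emptied from any finite state, so at most one regime has finite queues. Step 1 of Section~\ref{sec:limit} then gives convergence in distribution.

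Let $q=1$. Start with $Q_U=\infty$ and all other coordinates zero. Node $U$ transmits in slot $t\geq1$ exactly when it harvested in slot $t-1$. The nodes $S$ and $R$ therefore form the network of Section~\ref{sec:model} with $\alpha=\gamma=3/4$ and $\beta=\alpha'=\gamma'=0$. Here
\[
x=y=\tfrac1{75},\qquad \psi_i(\tfrac14)=\tfrac1{75}-\tfrac3{16}<0,\qquad \psi_i(1)=\tfrac1{75}>0 .
\]
By Proposition~\ref{prop:waste} and \eqref{eq:avg}, each of the two transmits in a fraction $1/4$ of the slots, and both transmit in a fraction $1/4-x$. Both are thus silent in a fraction $3/4-x$. The transmission of $U$ in a slot is independent of theirs in that slot and of all earlier transmissions. So $U$ has throughput $(3/4-x)/4<1/5$ almost surely. As in the proof of Proposition~\ref{prop:nec}, its queue grows linearly with positive probability from every initial state. \qed

\section{Conclusions}\label{sec:concl}

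For a source and a relay with Bernoulli traffic, Bernoulli energy harvesting and unlimited batteries, we determined the stability region up to its boundary, for every pair of rules satisfying \eqref{eq:rule} and every channel satisfying \eqref{eq:channel}. The outer bounds of \cite{PKJET,JE} are exact in this sense. A transmission probability above the harvesting rate gives the same region as one equal to it. It may waste energy in collisions, however, and with a third node this waste can destroy stability.

We did not decide stability on the boundary $\Psi=0$. The explicit form of the region rests on Burke's theorem, so finite batteries and other harvesting processes would need a different analysis.

\end{document}
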